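# The Root-Exponential Limit of Reference Design for Schrödinger Bridge Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A bridge sampler follows the reverse kernels of a reference process, with the unknown clean signal replaced by its posterior mean. Fallah and Yang showed that the best commuting Gaussian reference loses a fraction of about $4/T$ of the posterior variance in $T$ steps. We determine what can be gained by allowing every Markov reference, on any state space. We ask for one reference that serves all posteriors on $[-1,1]^d$, resolves the signal to accuracy $\varepsilon$, and is followed by the sampler to within $\varepsilon$ in total variation on paths. For $\varepsilon$ below an inverse polynomial in $d$, the least number of steps is $\Theta(d\ln^2(1/\varepsilon))$. If the posterior factors into blocks of size $b$, the answer is $\Theta(b\ln^2(1/\varepsilon))$. The main work is the lower bound, which assumes no regularity of the reference. A random walk with shrinking steps attains it. Finally, if the network may regress any $D$ statistics of the signal, the second logarithm disappears, but $\Omega(d/\ln(dD))$ steps remain necessary even at constant accuracy.

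## 1 Introduction

Schrödinger bridge models restore a signal by moving from an observation to a clean sample along the bridges of a *reference process* [1, 2]. At each step a network predicts the clean signal, and the sampler acts as if the prediction were true. This substitution causes an error even when the network is Bayes-optimal.

PRISM [1] computes that error for Gaussian posteriors and commuting Gaussian references. After optimizing color and schedule, a mode of posterior variance $P$ still has variance deficit $(4+o(1))P/T$. This leaves open how much of the floor comes from the substitution and how much from the Gaussian reference.

We answer this by optimizing over all Markov references. These include non-commuting diffusions, nonlinear drifts, jump and masking processes, and processes with auxiliary memory. The central quantity is the smallest worst-case error $\varepsilon^*(T)$ of a $T$-step reference, counting both its final resolution and the sampler's deviation from its paths. For $T\ge Cd\ln^2(2d)$ we prove

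$$
\varepsilon^*(T)=\exp\Bigl(-\Theta\bigl(\sqrt{T/d}\,\bigr)\Bigr). \tag{1}
$$

Reference design can therefore beat every polynomial rate, but it cannot reach a geometric one.

**Contributions.**

1. **A lower bound for every reference (§3.2).** At least $d\ln^2(1/\varepsilon)/40$ steps are needed. The bound allows any transition rule based on the current posterior mean, so it also covers gain inflation and prescribed variance corrections.
2. **A matching reference (§3.3).** A random walk attains this order. On the Gaussian modes of [1], its variance deficit is $O(e^{-c\sqrt T})$.
3. **Arbitrary regression targets (§3.4).** With polynomially many network outputs of any kind, the optimal step count at constant accuracy is $\Theta(d/\ln d)$.

## 2 Related Work

**Reference design.** PRISM [1] is our starting point. Matrix-valued Gaussian schedules are studied in [3, 4], non-Gaussian bridges in [5, 6], and general observation processes in [7]. These works construct or optimize particular families. To our knowledge, no earlier step lower bound covers all references.

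**Discretization and query complexity.** For Gaussian noise, polynomial lower bounds for particular Gaussian reverse kernels appear in [8, 9]. Algorithms that combine several denoiser calls reach polylogarithmic dependence on accuracy [10, 11]; the bound in [10] is $O(d\log^3(d/\varepsilon))$ for normalized data. General algorithms need about $\sqrt d$ approximate score queries [12], and this suffices when the scores are accurate enough [13, 14]. These results fix the noise process and vary the algorithm. We keep one call per step and vary the noise process.

**Linear kernels.** Posterior averaging commutes with a kernel that is affine in the prediction. Generator Matching uses this principle [15], and the resulting posterior updates are the linear tilts of Chen and Eldan [16]. Our construction applies the same principle. The lower bound proves an approximate converse, and then limits the speed of such kernels.

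**Proof ingredients.** Our hard posteriors are a Poisson version of the mixtures of codebooks of all sizes in [13, 14], which develop [12]. Inequality (10) below is a continuous form of a counting estimate in [14]. We also use barycentric spanners [17] and a determinant potential familiar from the ellipsoid method. The product estimate in Lemma 4 is in the spirit of Newman's root-exponential bounds for rational approximation [18].

## 3 A Theory of Unrestricted Reference Design

### 3.1 What Counts as a Reference?

Everything is conditional on the observation. Write $x$ for the clean signal and $p$ for its posterior, and let $\mathcal X=[-1,1]^d$.

A **$T$-step reference** is a sequence of probability kernels

$$
K_i(dy_i\mid h_{i-1},x),\qquad h_i=(y_1,\dots,y_i),\qquad i=1,\dots,T,
$$

on standard Borel spaces. For a Markov reference process, $y_i$ is the bridge state at the $i$-th grid level, counted from the observation, and $K_i$ is the reverse sub-bridge kernel. Conditioning on $h_i$ is then the same as conditioning on $y_i$. Conversely, any such sequence comes from a Markov reference whose state is $h_i$ and whose forward step erases $y_i$.

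Let $\mathsf P^p$ be the law of $h_T$ when $x\sim p$. The exact network returns $m^p(h)=\mathbb E[x\mid h]$. A **sampler** draws

$$
y_i\sim \hat K_i\bigl(\cdot\mid h_{i-1},m^p(h_{i-1})\bigr)
$$

for some fixed kernels $\hat K_i$. Its path law is $\mathsf Q^p$, and one last call gives its output $m^p(h_T)$. The plug-in-mean sampler of [1, 2] is the case $\hat K_i=K_i$.

The **path error** and the **resolution** are

$$
\delta(p)=\mathrm{TV}(\mathsf P^p,\mathsf Q^p),\qquad
\eta(p)=\Bigl(\tfrac1d\,\mathbb E\,|x-m^p(h_T)|^2\Bigr)^{1/2},
$$

where the expectation is under the reference. The output is thus within $\delta(p)$ in total variation of a law at Wasserstein distance at most $\eta(p)\sqrt d$ from $p$. By Pinsker's inequality, the path KL divergence, which is the usual variational bound on sampling error, is at least $2\delta(p)^2$.

A reference and sampler are **$\varepsilon$-accurate** on a class if $\delta(p)\le\varepsilon$ and $\eta(p)\le\varepsilon$ for every $p$ in it. The kernels may depend on the class and on $\varepsilon$. They see $p$ only through the network.

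### 3.2 Steps: The Exact Order

Fix a partition of the $d$ coordinates whose largest block has size $b$. Let $T^*(\varepsilon)$ be the least $T$ for which some reference and sampler are $\varepsilon$-accurate on all laws on $\mathcal X$ with independent blocks. The case $b=1$ gives independent modes, small $b$ gives aliasing blocks, and $b=d$ gives all posteriors.

**Theorem 1 (Optimal step count).** There is an absolute constant $C$ such that, for $0<\varepsilon\le(2d)^{-C}$,

$$
\tfrac1{40}\,b\ln^2(1/\varepsilon)\;\le\;T^*(\varepsilon)\;\le\;C\,b\ln^2(1/\varepsilon).
$$

The plug-in-mean sampler attains the upper bound.

The lower bound follows from a trade-off between the two errors. Let $\mu$ be the uniform law on $\mathcal X$.

**Proposition 1 (Accuracy limits speed).** There is an absolute constant $C_0$ with the following property. Suppose $L\ge C_0\ln(2dT)$ and $\delta(p)\le e^{-L}$ for every finitely supported $p$ on $\mathcal X$. Then

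$$
\eta(\mu)\;\ge\;\frac{1}{400\,d^{3/2}\sqrt L}\,\exp\Bigl(-\frac{20\,T}{dL}\Bigr).
$$

The proof (App. A.2) has three parts.

First, *accuracy forces affine kernels*. Posterior weights can be changed without moving the posterior mean. The sampler cannot react to such a change, so the reference must barely react to it.

Second, *the likelihood is nearly a product of affine functions*. Each factor must be nonnegative on almost all of the posterior mass.

Third, *positivity limits progress*. We maintain an ellipsoid around the true signal that the zero sets of these factors avoid with high probability. Its log-volume falls by only $O(T/L+d)$. Halving the resolution therefore takes on the order of $dL$ steps on average.

### 3.3 Which Reference Attains the Bound?

Fix $N\ge4$, and put $q=\sqrt{1-1/N}$ and $r_j=\sqrt N q^j$. Each coordinate $x_k$ has a running estimate, starting from $c_0=0$. In round $j=0,\dots,J-1$, draw a sign $y$ and update:

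$$
\Pr(y=\pm1\mid h,x)=\tfrac12\Bigl(1\pm\operatorname{clip}\frac{x_k-c_j}{r_j}\Bigr),
\qquad c_{j+1}=c_j+\frac{r_j}{N}\,y. \tag{2}
$$

Here $\operatorname{clip}$ projects onto $[-1,1]$. A round consists of $b$ steps. Each step updates at most one coordinate in every block, with conditionally independent signs.

**Proposition 2 (The shrinking walk).** For $0<\varepsilon\le1/2$, one can choose $N$ and $J=O(\ln^2(2d/\varepsilon))$ so that (2), with the plug-in-mean sampler, is $\varepsilon$-accurate in $T=bJ$ steps. This holds for all laws with independent blocks whose coordinates satisfy

$$
\mathbb E\,e^{sx_k}\le e^{|s|+s^2/2}\qquad(s\in\mathbb R). \tag{3}
$$

Condition (3) includes every law on $\mathcal X$. It also includes Gaussian modes, which allows a direct comparison with the floor $4P/T$.

**Corollary 1 (Below the Gaussian floor).** For every $T$, a single scalar reference with at most $T$ steps gives output variance $V_0$ satisfying $|P-V_0|\le Ce^{-c\sqrt T}$ for all posteriors $\mathcal N(m,P)$ with $|m|\le1$ and $P\le1$.

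### 3.4 Network Outputs: What a Different Target Can Buy

Noise prediction and velocity prediction are affine in $x$ given the state, so Theorem 1 covers them. Now let the network return

$$
\mathbb E[\phi_i(h_{i-1},x)\mid h_{i-1}]\in\mathbb R^D
$$

for arbitrary bounded measurable features $\phi_i$, and let $\hat K_i$ use this vector. Examples are posterior covariances and the per-token probabilities of discrete diffusion. The definitions of $\delta$ and $\eta$ are unchanged.

**Theorem 2 (Arbitrary regression targets).** Let $0<\eta\le10^{-4}$. If $\eta(\mu)\le\eta$ and $\delta(p)\le1/10$ for every finitely supported $p$ on $\mathcal X$, then

$$
T\,\ln\bigl(16000\,T^2(D+1)\bigr)\;\ge\;\tfrac1{12}\,d\ln(1/\eta).
$$

Conversely, resolution $\eta$ and path error zero are attainable on all laws on $\mathcal X$ in $O\bigl(1+d\ln(1/\eta)/\ln(D+1)\bigr)$ steps.

The converse is ordinary autoregression on binary digits. For fixed $\eta$ and $d\le D\le d^{O(1)}$, the two bounds give $\Theta(d/\ln d)$. Thus the second logarithm in Theorem 1 is the cost of regressing the signal itself. Near-linear dependence on dimension persists for every target of polynomial size.

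## 4 Conclusion

The $4P/T$ floor comes from the Gaussian reference. Over all Markov references, the worst-case limit for posterior-mean sampling is (1), and a random walk attains it.

The scope has three limits. The lower bounds concern path error, so they do not exclude a sampler whose output is accurate although its paths are wrong. They assume that each transition uses one network call. Finally, Theorem 1 is sharp only at inverse-polynomial accuracy or better. At constant accuracy we prove the weaker bound $\Omega(d/\ln d)$.

## Appendix

### A.1 Overview

The letters $c,C$ denote positive absolute constants. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value, so $\mathrm{TV}$ is half this norm. We write $a_\pm=\max(\pm a,0)$ and $\|u\|_H^2=u^\top Hu$. A subscript $i$ on a path law denotes the law of $h_i$.

We use the following standard facts.

| Tag | Fact |
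|---|---|
| (S1) | *Mecke formula* [19]. For a Poisson process $\Pi$ of intensity $\nu$, $\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus z)=\int\mathbb E F(z,\Pi)\,\nu(dz)$ for $F\ge0$. |
| (S2) | *Borell's lemma* [20]. If $\xi$ is log-concave and $\Pr(\lVert\xi\rVert_\infty\le1)\ge3/4$, then $\mathbb E\lVert\xi\rVert_\infty^2\le C$. |
| (S3) | *Hoeffding's lemma.* If $y\in[-1,1]$, then $\mathbb Ee^{sy}\le e^{s\mathbb Ey+s^2/2}$. |
| (S4) | *Sequential coupling.* The TV distance between two path laws is at most the sum of the expected TV distances between their transition kernels, under either law. |
| (S5) | *Ville's inequality.* Under $\mathsf P$, the likelihood ratios $d\mathsf Q_i/d\mathsf P_i$ ever exceed $t$ with probability at most $1/t$. |

Both lower bounds use the same random posteriors, which we now construct.

**Likelihoods.** Let $\mathbb P$ be the joint law of $(x,h_T)$ when $x\sim\mu$, and abbreviate $\mathsf P_i=\mathsf P^\mu_i$. Take the Lebesgue decomposition of the law of $(x,h_i)$ with respect to $\mu\otimes\mathsf P_i$. Let $\ell(h_i,x)$ be the density of the absolutely continuous part, set to $\infty$ on a null set carrying the singular part. At the empty history, $\ell=1$. After a change on a null set of histories,

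$$
\int\ell(h,x)\,\mu(dx)\le1\quad\text{for every }h. \tag{4}
$$

Also, $\mathbb P(\ell(h_i,x)<t)\le t$ for every $t>0$.

**Test posteriors.** Fix $M\ge1$ and $0<\ell_-\le1\le\ell_+$, and put $\Lambda=\ln(2\ell_+/\ell_-)$. Let $\Pi$ be a Poisson process of *atoms* $(x,w)$ with intensity

$$
M\,\mu(dx)\,w^{-2}dw\quad\text{on }\mathcal X\times[1/\ell_+,\,2/\ell_-].
$$

Put $W=\sum w$, and let $p$ give mass $w/W$ to each atom. Quantities multiplied by $W$ are zero when $\Pi$ is empty.

At a history $h$, an atom has *current weight* $v=w\,\ell(h,x)$. Put $Z(h)=\sum v$. The *window* at $h$ is $\{x:\ell_-\le\ell(h,x)\le\ell_+\}$, and $\omega_h$ is the restriction of $\ell(h,\cdot)\mu$ to it. An *anchor* is an atom in the window with $v\in[1,2]$. Let $B$ be the set of anchor positions.

**Bases.** At step $i$, put $\Phi(x)=(1,\phi_i(h,x))\in\mathbb R^{D+1}$. For Proposition 1, $\phi_i(h,x)=x$ and $D=d$. Choose points $z_j\in B$ whose images form a basis of $\operatorname{span}\Phi(B)$ of maximal volume, breaking ties lexicographically. Define

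$$
\Omega(B)=\Bigl\{x\in\mathcal X:\ \Phi(x)=\sum_j\lambda_j(x)\Phi(z_j)\text{ with all }|\lambda_j(x)|\le1\Bigr\}.
$$

Cramer's rule gives $B\subseteq\Omega(B)$. Deleting a point outside the basis leaves the basis unchanged.

**Lemma 1 (Test posteriors).**

(i) $\mathbb EW=M\Lambda$, and $\mathbb EZ(h)\le M\Lambda$ for every $h$.

(ii) Almost surely, $W\mathsf P_i^p=Z\,\mathsf P_i$ on $\{Z<\infty\}$. There, the conditional law of the signal gives mass $v/Z$ to each atom.

(iii) For fixed $h$, the set $B$ is Poisson with intensity $\frac M2\omega_h$. Given $B$ and the other atoms, the current weights of the anchors are independent with density $f(v)=2v^{-2}$ on $[1,2]$.

(iv) $\mathbb E\,\omega_h(\Omega(B)^c)\le2(D+1)/M$.

*Proof.* Part (i) follows by integrating the intensity and using (4).

For $\mu$-almost every $x$, the law of $h_i$ given $x$ equals $\ell(\cdot,x)\mathsf P_i$ wherever $\ell(\cdot,x)$ is finite. Summing over the finitely many atoms and applying Bayes' rule gives (ii).

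The substitution $v=w\ell$ turns the intensity into $M\ell\,\mu(dx)\,v^{-2}dv$. For $x$ in the window, all $v\in[1,2]$ correspond to allowed values of $w$. This gives (iii).

Finally, at most $D+1$ points $x\in B$ satisfy $x\notin\Omega(B\setminus x)$. Applying (S1) gives (iv). ∎

### A.2 Proofs for Section 3.2 (Step Count)

Assume the hypotheses of Proposition 1, and set

$$
\gamma=e^{-L/5},\qquad\theta=\frac1{2T},\qquad\kappa=\frac{40}L .
$$

Use the test posteriors with $\ell_-=\gamma$, $\ell_+=(d+1)^T/\gamma$ and $M=4(d+1)/\gamma$. Taking $C_0$ large makes any fixed positive power of $\gamma$ smaller than any fixed inverse polynomial in $2dT$. In particular, $\gamma\le\theta$ and $\kappa\le1$.

#### A.2.1 Accuracy forces affine kernels

**Lemma 2 (Affine approximation).** For each step $i$, one can choose the following measurably in $h=h_{i-1}$:

- a set $G_h\subseteq\mathcal X$ and a probability measure $\Gamma_h$;
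- probability densities $k_0,\dots,k_d$ with respect to $\Gamma_h$, summing to $d+1$;
- affine functions $\lambda_0,\dots,\lambda_d$ on $\mathbb R^d$, summing to $1$.

With $A_h(y,x)=\sum_j\lambda_j(x)k_j(y)$, every $x\in G_h$ satisfies

$$
\max_j|\lambda_j(x)|\le1,\qquad\|K_i(\cdot\mid h,x)-A_h(\cdot,x)\Gamma_h\|\le\gamma .
$$

Moreover, $\int\omega_h(G_h^c)\,\mathsf P_{i-1}(dh)\le\gamma$.

*Proof.* **Step 1 (a small residual).** Write $K_x=K_i(\cdot\mid h,x)$ and define

$$
R=\sum_{\text{atoms}}v\,K_x-Z\,\hat K_i\Bigl(\cdot\,\Big|\,h,\ \frac1Z\sum_{\text{atoms}}v\,x\Bigr),
$$

with $R=0$ if $Z=0$. By the triangle inequality,

$$
\|\mathsf P_i^p-\mathsf P^p_{i-1}\otimes\hat K_i\|
\le\|\mathsf P^p_i-\mathsf Q^p_i\|+\|\mathsf Q^p_{i-1}-\mathsf P^p_{i-1}\|\le4\gamma^5 .
$$

Multiply by $W$, restrict to $\{Z<\infty\}$, and use Lemma 1(i)–(ii):

$$
\int\mathbb E\|R\|\,d\mathsf P_{i-1}\le4\gamma^5M\Lambda. \tag{5}
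$$

**Step 2 (moving weights without moving the mean).** Fix $h$, and condition on $B$ and the non-anchor atoms. Let $\mathbf v$ be the vector of anchor weights, $F$ its density, and $\bar R$ the conditional mean of $\|R(\mathbf v)\|$.

Take $x\in B$ outside the basis. Let $\mathbf a$ have entry $1$ at $x$, entries $-\lambda_j(x)$ at $z_j$, and zeros elsewhere. Adding $t\mathbf a$ to $\mathbf v$ changes neither $Z$ nor the posterior mean. Hence

$$
R(\mathbf v+t\mathbf a)-R(\mathbf v)=t\Bigl(K_x-\sum_j\lambda_j(x)K_{z_j}\Bigr).
$$

The density $f$ is unimodal with maximum $2$, so shifting it by $s$ changes it by at most $2|s|$ in TV. For $t=1/(4(d+2))$ we therefore have

$$
\int\min\{F(\mathbf v),F(\mathbf v+t\mathbf a)\}\,d\mathbf v\ge\tfrac12 .
$$

Integrating the triangle inequality against this minimum gives

$$
\Bigl\|K_x-\sum_j\lambda_j(x)K_{z_j}\Bigr\|\le4\bar R/t\le48d\,\bar R. \tag{6}
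$$

**Step 3 (from anchors to a fresh point).** Let $G(B)$ consist of the points of $\Omega(B)$ where the left side of (6) is at most $\gamma$. By Step 2,

$$
\#\{x\in B:x\notin G(B\setminus x)\}\le d+1+|B|\,\mathbf 1\{48d\bar R>\gamma\}.
$$

We have $\mathbb E|B|^2\le M^2$. Apply (S1), then Cauchy–Schwarz, Markov's inequality and (5):

$$
\int\mathbb E\,\omega_h(G(B)^c)\,d\mathsf P_{i-1}
\le\frac{2(d+1)}M+2\sqrt{192\,d\,\gamma^4M\Lambda}
\le\frac\gamma2+80d\sqrt\Lambda\,\gamma^{3/2}\le\gamma .
$$

The last step uses $\Lambda=\ln(2(d+1)^T/\gamma^2)$.

Fix a realization of $\Pi$ for which $\int\omega_h(G(B)^c)\,d\mathsf P_{i-1}\le\gamma$. All choices below are then measurable in $h$. If the basis has $d+1$ points, take

$$
G_h=G(B),\qquad\Gamma_h=\frac1{d+1}\sum_jK_{z_j},\qquad k_j=\frac{dK_{z_j}}{d\Gamma_h},
$$

and let the $\lambda_j$ be barycentric coordinates. Otherwise $G(B)$ is Lebesgue-null, so we lose nothing by taking $G_h=\emptyset$, $\Gamma_h=K_i(\cdot\mid h,0)$, $k_j=1$ and $\lambda_j=1/(d+1)$. ∎

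#### A.2.2 A product of affine functions

Let $\psi_h(x)=\int A_h(y,x)_-\,\Gamma_h(dy)$. This function is convex, and

$$
\int A_h(y,x)_+\,\Gamma_h(dy)=1+\psi_h(x),\qquad \psi_h\le\gamma\text{ on }G_h .
$$

Define finite measures on pairs $(x,h_i)$ by $\rho_0=\sigma_0=\mu$ and

$$
\begin{aligned}
\rho_i&=\rho_{i-1}\otimes\mathbf 1\{\psi_h(x)\le\theta\}\,A_h(\cdot,x)_+\Gamma_h,\\
\sigma_i&=\sigma_{i-1}\otimes\mathbf 1\{x\in G_h\}\,\bigl(K_i(\cdot\mid h,x)\wedge A_h(\cdot,x)_+\Gamma_h\bigr).
\end{aligned}
$$

Then $\sigma_i$ is dominated both by $\rho_i$ and by the true joint law. Also $\|\rho_i\|\le(1+\theta)^T\le2$.

Let $\Gamma^{(i)}$ be the law of $h_i$ generated by the kernels $\Gamma_h$. We write $\rho_i(x)$ for the density of $\rho_i$ with respect to $dx\otimes\Gamma^{(i)}$, suppressing the history. It is log-concave in $x$ and vanishes outside $\mathcal X$.

Call $h=h_{i-1}$ *regular* if $G_h$ carries at least $3/4$ of the mass of $\rho_{i-1}(\cdot)$.

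**Lemma 3 (The approximation errors add).** For every $i$, $\|\rho_i-\sigma_i\|\le16T\gamma$. Irregular histories have $\rho_{i-1}$-mass at most $76T\gamma$, and

$$
\Psi_i:=\int_{\text{regular}}\psi_h(x)\,d\rho_{i-1}\le Cd\sqrt{T\gamma}.
$$

*Proof.* We first show that $\sigma_{i-1}(x\notin G_h)\le3\gamma$. The region $\ell<\ell_-$ contributes at most $\gamma$. The window contributes at most $\gamma$ by Lemma 2. Since $A_h\le d+1$ on $G_h$, we have $\sigma_{i-1}\le(d+1)^T\mu\otimes\Gamma^{(i-1)}$. By (4), the region $\ell>\ell_+$ therefore contributes at most $(d+1)^T/\ell_+=\gamma$.

Put $\Delta_i=\|\rho_i\|-\|\sigma_i\|$ and $s=\sigma_{i-1}(x\in G_h)\le1$. Then

$$
\|\rho_i\|\le(1+\theta)\Delta_{i-1}+(1+\gamma)s+6\gamma,\qquad\|\sigma_i\|\ge(1-\gamma)s .
$$

Thus $\Delta_i\le(1+\theta)\Delta_{i-1}+8\gamma$, which gives $\Delta_i\le16T\gamma$. It follows that $\rho_{i-1}(x\notin G_h)\le19T\gamma$. Markov's inequality gives the bound on irregular histories.

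For the last claim, note that $\psi_h\le(d+1)\max_j|\lambda_j|$. On a regular history, (S2) applies to $(\lambda_0(x),\dots,\lambda_d(x))$ under the normalized density $\rho_{i-1}(\cdot)$. Hence $\int_{\text{regular}}\psi_h^2\,d\rho_{i-1}\le Cd^2$. Use $\psi_h\le\gamma$ on $G_h$ and Cauchy–Schwarz on its complement. ∎

#### A.2.3 The ellipsoid

Along a history, write $A_i(x)=A_{h_{i-1}}(y_i,x)$, and let $g_i$ be its gradient. Define

$$
H_0=(100d)^2I,\qquad n_i=\|g_i\|_{H_{i-1}^{-1}},\qquad H_i=H_{i-1}+\kappa\,\frac{g_ig_i^\top}{n_i^2},
$$

with no update when $g_i=0$. These objects depend on the history and not on $x$. The rank-one determinant formula gives

$$
\det H_T\le(1+\kappa)^T\det H_0. \tag{7}
$$

Put $a_i=1-i\theta\in[\frac12,1]$ and $\mathcal E_i=\{u:\|u\|_{H_i}\le a_i\}$.

Call $x$ *safe at time $0$* if $\|x\|_\infty\le1-1/(100d)$. Call $(x,h_i)$ *safe at time $i$* if it is safe at time $i-1$ and

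$$
\text{(a)}\quad A_i(x)\ge a_in_i,\qquad\qquad
\text{(b)}\quad\int\bigl(a_in_i-A_i(x)\bigr)_+\,\Gamma_{h_{i-1}}(dy_i)\le\theta .
$$

**Lemma 4 (Translation inside the ellipsoid).** If $(x,h_i)$ is safe, $u\in\mathcal E_i$ and $0\le t\le1$, then

$$
\rho_i(x+tu)\,\rho_i(x-tu)\ge e^{-2t^2/\kappa}\rho_i(x)^2 .
$$

*Proof.* Both points $x\pm tu$ lie in $\mathcal X$, since $|u|\le1/(100d)$. For $j\le i$ we have $\|u\|_{H_{j-1}}\le a_j$. Hence $A_j(x\pm tu)\ge A_j(x)-a_jn_j$ for every value of $y_j$. By (b), all the indicators in $\rho_i$ equal one at $x$ and at $x\pm tu$. By (a), all the affine factors are nonnegative there.

Consequently,

$$
\rho_i(x+tu)\rho_i(x-tu)=\rho_i(x)^2\prod_j\Bigl(1-t^2\frac{(g_j\cdot u)^2}{A_j(x)^2}\Bigr)\ge\rho_i(x)^2\prod_j(1-t^2\zeta_j),
$$

where $\zeta_j=(g_j\cdot u)^2/(a_in_j)^2$ and the products run over $j\le i$ with $g_j\cdot u\ne0$.

Put $\tau_j=\|u\|_{H_j}^2/a_i^2$. This sequence is nondecreasing and lies in $[0,1]$. Cauchy–Schwarz gives $\zeta_j\le\tau_{j-1}$, and the update of $H_j$ gives $\tau_j-\tau_{j-1}=\kappa\zeta_j$. The function $\chi(s)=-\ln(1-s)/s$ is increasing, so

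$$
-\sum_j\ln(1-t^2\zeta_j)\le t^2\sum_j\zeta_j\,\chi(\tau_{j-1})\le\frac{t^2}\kappa\int_0^1\chi(s)\,ds=\frac{\pi^2t^2}{6\kappa}\le\frac{2t^2}\kappa .\qquad∎
$$

**Lemma 5 (Safety persists).** The pairs that are safe at time $T$ have $\rho_T$-mass at least $0.98$.

*Proof.* Let $S_i$ be the safe mass at time $i$. A union bound gives $S_0\ge0.99$.

Fix a regular $h_{i-1}$ and a value $y_i$, and abbreviate $A=A_i$, $n=n_i$ and $\rho=\rho_{i-1}$. Let

$$
\mathcal B=\{x\text{ safe at time }i-1:\ -n/4\le A(x)<a_in\}.
$$

This set is empty if $n=0$. Otherwise, put $u=a_{i-1}H_{i-1}^{-1}g_i/n$. Then $u\in\mathcal E_{i-1}$ and $g_i\cdot u=a_{i-1}n$. For $x\in\mathcal B$,

$$
A(x-u)\le-\theta n,\qquad A(x+u)\ge n/4 .
$$

Combining these inequalities with Lemma 4 gives

$$
n\rho(x)\le e^{1/\kappa}\sqrt{8T}\,\sqrt{(\rho A_-)(x-u)\;(\rho A_+)(x+u)} .
$$

Integrate over $x\in\mathcal B$, over $y_i$, and over regular histories. Since $u$ does not depend on $x$, Cauchy–Schwarz and translation invariance give

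$$
U_i:=\int_{\text{regular}}\int n\,\mathbf 1_{\mathcal B}\;d\Gamma_h\,d\rho_{i-1}
\le e^{1/\kappa}\sqrt{8T\,\Psi_i(2+\Psi_i)}\le C\sqrt d\,T\,e^{-L/40}. \tag{8}
$$

Here we used $e^{1/\kappa}=e^{L/40}$ and $\gamma^{1/4}=e^{-L/20}$.

For $x$ safe at time $i-1$, we have $(a_in-A)_+\le2n\mathbf 1_{\mathcal B}+5A_-$. Among such points with regular history, condition (b) therefore fails on $\rho_{i-1}$-mass at most $(2U_i+5\Psi_i)/\theta$.

Where (b) holds, $\psi_h\le\theta$, so the kernel defining $\rho_i$ has mass at least one. Failure of (a) then removes mass at most $U_i$, because $A_+\mathbf 1\{A<a_in\}\le n\mathbf 1_{\mathcal B}$. Therefore

$$
S_i\ge S_{i-1}-76T\gamma-2T(2U_i+5\Psi_i)-U_i .
$$

By (8) and Lemma 3, the losses sum to at most $0.01$ when $C_0$ is large. ∎

#### A.2.4 Proof of Proposition 1

Let $u=u(h_T)$ be a longest semi-axis of $\mathcal E_T$. By (7),

$$
|u|\ge\tfrac12(\det H_T)^{-1/(2d)}\ge r:=\frac{e^{-\kappa T/(2d)}}{200d}.
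$$

Take $t=\sqrt\kappa$ in Lemma 4. Every safe pair satisfies

$$
\rho_T(x)\le e\sqrt{\rho_T(x+tu)\rho_T(x-tu)} .
$$

Let $F=\{(x,h_T):|x-m^\mu(h_T)|\ge tr\}$. For each history and each $x$, at least one of $x\pm tu$ belongs to $F$. Split the safe set accordingly, and apply Cauchy–Schwarz to both parts:

$$
0.98\le2e\sqrt{\rho_T(F)\,\|\rho_T\|}.
$$

Thus $\rho_T(F)\ge0.016$. By Lemma 3,

$$
\mathbb P(F)\ge\sigma_T(F)\ge0.016-16T\gamma\ge0.01 .
$$

Hence $d\,\eta(\mu)^2\ge0.01\,\kappa r^2$. Substituting $\kappa=40/L$ proves the claim. ∎

#### A.2.5 Proof of Theorem 1

The upper bound is Proposition 2.

For the lower bound, restrict to posteriors whose coordinates vanish outside one block of size $b$. This gives a reference and sampler in dimension $b$ with path error at most $\varepsilon$ and resolution at most $\varepsilon\sqrt d$.

Put $L=\ln(1/\varepsilon)$. We may assume $T<bL^2$. Then $C_0\ln(2bT)\le C_0\ln(2d^2L^2)\le L$ when the constant in the theorem is large. Proposition 1 now gives

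$$
\frac{20T}{bL}\ge L-\ln\bigl(400\,d^2\sqrt L\bigr)\ge\frac L2 .\qquad∎
$$

### A.3 Proofs for Section 3.3 (The Shrinking Walk)

#### A.3.1 Proof of Proposition 2

**Step 1 (clipping is rare).** Fix a coordinate. Put $\xi_j=(x_k-c_j)/r_j$, so that $\xi_{j+1}=(\xi_j-y/N)/q$. Let $\tau$ be the first $j$ with $|\xi_j|>1$. We claim that, under the reference,

$$
\mathbb E\bigl[e^{s\xi_j}\mathbf 1\{\tau\ge j\}\bigr]\le e^{|s|/2+s^2/N}\qquad(s\in\mathbb R).
$$

For $j=0$ this follows from (3) and $r_0=\sqrt N\ge2$. If $|\xi_j|\le1$, the next sign has conditional mean $\xi_j$. By (S3) and $q^2\ge1/2$,

$$
\mathbb E[e^{s\xi_{j+1}}\mid x,h]\le e^{qs\xi_j+s^2/N^2}.
$$

The claim follows by induction, since $q^2/N+1/N^2=1/N$. Taking $s=\pm N/4$ and summing over $j$ gives

$$
\Pr(\tau\le J)\le\beta:=2(J+1)e^{-N/16}.
$$

On every path, $|c_j|\le r_0/(N(1-q))\le2r_0$. Together with (3), this gives $\|x_k-c_j\|_{L^4}\le Cr_0$.

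**Step 2 (path error).** Given a history $h$, the true and plug-in laws of the next sign differ in TV by

$$
\tfrac12\bigl|\mathbb E[\operatorname{clip}\xi_j\mid h]-\operatorname{clip}\mathbb E[\xi_j\mid h]\bigr|
\le\tfrac12\,\mathbb E\bigl[\,|\xi_j-\operatorname{clip}\xi_j|\,\big|\,h\bigr].
$$

The inequality holds because $\operatorname{clip}$ is $1$-Lipschitz and fixes $[-1,1]$. By Cauchy–Schwarz, the right side has mean at most $Cq^{-J}\sqrt\beta$.

The likelihood factors over coordinates, so the blocks remain independent given $h$. Both transition laws are therefore products over the signs drawn in that step. By (S4),

$$
\delta(p)\le CdJq^{-J}\sqrt\beta .
$$

**Step 3 (resolution and parameters).** The posterior mean has squared error no larger than that of $c_J$. Hence

$$
\eta(p)^2\le r_J^2+CN\sqrt\beta .
$$

Take $J=\lceil2N\ln(2\sqrt N/\varepsilon)\rceil$. Then $r_J\le\varepsilon/2$ and $q^{-J}\le e^{J/N}\le6N/\varepsilon^2$. For $N=C'\ln(2d/\varepsilon)$ with $C'$ large, both errors are at most $\varepsilon$, and $J=O(\ln^2(2d/\varepsilon))$. ∎

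#### A.3.2 Proof of Corollary 1

We may assume $T$ is large. Apply Proposition 2 with $d=1$ and $\varepsilon=e^{-c'\sqrt T}$, so that $J\le T$ and $N=O(\sqrt T)$. Let the network return zero on histories of probability zero.

The likelihood of any history is constant on each of the half-lines $x>3r_0$ and $x<-3r_0$. Conditioned on either half-line, the Gaussian has mean at most $3r_0+1$ in absolute value. Thus $|m^p(h_T)|\le3\sqrt N+1$ on every history.

Under $\mathsf P^p$, the output has variance $P-\eta(p)^2$. Passing to $\mathsf Q^p$ changes this variance by at most $CN\delta(p)$. Hence $|P-V_0|\le\varepsilon^2+CN\varepsilon$. ∎

### A.4 Proofs for Section 3.4 (Network Outputs)

We prove Theorem 2. Use the test posteriors of App. A.1 with

$$
I=\tfrac d2\ln\tfrac1\eta,\qquad M=40T(D+1),\qquad\alpha=\frac1{400TM},\qquad\ell_-=\alpha,\qquad\ell_+=e^I .
$$

Say that an atom $(x,w)$ *leaps at step $i$* if

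$$
w\,\ell(h_{i-1},x)\le\alpha,\qquad w\,\ell(h_i,x)\ge1/\alpha,\qquad Z(h_{i-1})<\infty,\qquad x\in\Omega(B),
$$

where $B$ is the anchor set at $h_{i-1}$. Let $E_i$ be the event that some atom leaps at step $i$, and put $E=\bigcup_iE_i$. We show that a short reference often produces a leap, whereas the sampler rarely does.

**Step 1 (the reference leaps).** With probability at least $3/4$, the signal lies within $2\eta\sqrt d$ of $m^\mu(h_T)$. A ball of this radius has $\mu$-measure at most $(\sqrt{2\pi e}\,\eta)^d\le(5\eta)^d$. Therefore

$$
\mathbb P(\ell(h_T,x)\le e^I)\le\tfrac14+e^I(5\eta)^d\le0.3 .
$$

Draw $(x,h_T)\sim\mathbb P$ independently of $\Pi$. By Lemma 1, the following hold together with probability at least $0.7-T\alpha-2T(D+1)/M\ge0.6$:

- $\ell(h_T,x)>e^I$;
- for every $i<T$, $\ell(h_i,x)\ge\alpha$ and $Z(h_i)<\infty$;
- $x\in\Omega(B)$ at every time $i<T$ when $x$ is in the window.

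On this event, add an atom $(x,w)$ with $e^{-I}/\alpha\le w\le\alpha$. Its current weight starts at most $\alpha$ and ends above $1/\alpha$. Whenever that weight is at most $\alpha$, the atom lies in the window and is not an anchor. So it leaps unless some intermediate weight lies in $(\alpha,1/\alpha)$.

Each of the $T-1$ intermediate times excludes an interval of $\ln w$ of length at most $2\ln(1/\alpha)$. In $W\mathsf P^p$, keep only the paths on which the generating atom leaps. Then (S1) gives

$$
\mathbb E\bigl[W\,\mathsf P^p(E)\bigr]\ge0.6\,M\bigl(I-2T\ln(1/\alpha)\bigr). \tag{9}
$$

**Step 2 (the anchors hide light atoms).** Fix $h=h_{i-1}$. We bound $\mathbb E[Z\,\hat K_i(E_i\mid h,\cdot)]$ by summing over the leaping atom and applying (S1). This adds an atom $(x,w)$ of current weight $v\le\alpha$ to an independent copy of $\Pi$.

The measure $Z\hat K_i$ depends on the atoms only through $\sum v\Phi(x)$. Since $x\in\Omega(B)$, adding the atom has the same effect on this sum as shifting the weight of each basis point $z_j$ by $v\lambda_j(x)$. Each shift has size at most $\alpha$.

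Each shifted weight has density at most $f^*(s)=\sup_{|a|\le\alpha}f(s+a)$, and $\int f^*=1+4\alpha$. Let $\mathbb E^*$ denote integration over $\Pi$ with $f$ replaced by $f^*$ for the basis weights. This integration does not depend on $(x,w)$. Since $(1+4\alpha)^{D+1}\le2$,

$$
\mathbb E^*Z\le2\bigl(M\Lambda+2(D+1)\bigr)\le4M\Lambda .
$$

After this domination, we may integrate over $(x,w)$ with the sampler's draw $y_i$ held fixed. For every $y_i$, (4) gives

$$
\int\mu(dx)\int w^{-2}\,\mathbf 1\{w\,\ell(h_i,x)\ge1/\alpha\}\,dw\le\alpha\int\ell(h_i,x)\,\mu(dx)\le\alpha. \tag{10}
$$

Integrating over $h$ and using Lemma 1(ii), we obtain

$$
\mathbb E\bigl[W\,(\mathsf P^p_{i-1}\otimes\hat K_i)(E_i)\bigr]\le4M^2\Lambda\alpha. \tag{11}
$$

**Step 3 (comparison).** Set the likelihood ratios $d\mathsf Q_i^p/d\mathsf P_i^p$ to $\infty$ on the singular parts. By (S5), they all stay at most $10$ outside an event of $\mathsf P^p$-probability at most $1/10$. Apply $\delta(p)\le1/10$ to the rest of $E$:

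$$
\mathsf P^p(E)\le0.2+10\sum_i(\mathsf P^p_{i-1}\otimes\hat K_i)(E_i).
$$

Multiply by $W$ and take expectations. By (9) and (11),

$$
0.6\,M\bigl(I-2T\ln(1/\alpha)\bigr)\le0.2\,M\Lambda+40TM^2\Lambda\alpha=0.3\,M\Lambda .
$$

Since $\Lambda=I+\ln(2/\alpha)$, this gives $I\le6T\ln(1/\alpha)$. As $1/\alpha=16000\,T^2(D+1)$, the lower bound follows.

**The converse.** List the first $\lceil\log_2(1/\eta)\rceil$ binary digits of each $(x_k+1)/2$. Let the reference reveal $\lfloor\log_2(D+1)\rfloor$ of these digits per step. Take as features the indicators of all but one of the possible next outcomes. Their conditional means determine the true transition law, so the sampler can follow it exactly. The final cell determines each coordinate to within $\eta$. ∎
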